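\documentclass[11pt,reqno,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,booktabs,geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\IR}{\mathbb{IR}}
\DeclareMathOperator{\md}{mid}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\algrenewcommand\alglinenumber[1]{\textbf{Step #1.}}

\title{\textbf{Interval widths improve the $1/\sqrt{k}$ rate of the proximal gradient method for nonconvex multiobjective optimization}}
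\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study the proximal gradient method of Jayswal and Sunidhi for composite multiobjective interval valued problems on $\R^n$. They proved that interior accumulation points are Pareto critical and obtained the rate $O(k^{-1/2})$ in the nonconvex setting. We show that the widths of the intervals force stronger conclusions, without convexity, higher smoothness or a Kurdyka--{\L}ojasiewicz inequality for the objectives. If one smooth part has a differentiable, strictly convex width, then the whole sequence converges as soon as it has an accumulation point. We then add one test to the line search. If all smooth parts are regular, for instance if their widths are strongly convex, the sequence has finite length and the rate is $O(1/k)$. If at least one is regular and the others are real valued, the rate is $O(k^{-1/2-1/(2n)}\sqrt{\log k})$. Explicit test problems show that both exponents are optimal for the method and that the added test cannot be omitted. The results are applied to nonconvex portfolio selection.

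\medskip
\noindent\textbf{Keywords:} Multiobjective interval valued optimization; Proximal gradient method; Nonconvex optimization; Finite length; Worst-case complexity.

\medskip
\noindent\textbf{MSC classification:} 65K05, 90C26, 90C29, 90C70

\section{Introduction}

Many decision problems involve several conflicting criteria whose data are known only up to a range. Such problems are naturally written as the simultaneous minimization of interval valued functions (IVFs). When the objectives are nonconvex, a descent method aims at a Pareto critical point. One then asks whether its iterates converge, and how fast its measure of criticality tends to zero.

\medskip
\noindent For real valued objectives, Fliege and Svaiter~\cite{FS} introduced the steepest descent method. Tanabe \emph{et al.}~\cite{TFY1,TFY2} introduced the proximal gradient method and proved the nonconvex rate $O(k^{-1/2})$. The recent methods of Miyazaki \emph{et al.}~\cite{MIY} and Amaral \emph{et al.}~\cite{AAKS} have the same rate for Lipschitz gradients. For one objective, $O$ can be replaced by $o$~\cite{GST}, but the exponent $1/2$ is optimal for steepest descent~\cite{CGT}, and for all first-order methods when $n\ge7$~\cite{GDopt}. Moreover, gradient trajectories of smooth functions need not converge~\cite{AMA}. Convergence of the iterates and better rates are usually derived from a Kurdyka--{\L}ojasiewicz inequality or from definability of the objectives; see Attouch \emph{et al.}~\cite{ABS}, Josz~\cite{Josz} and, for several objectives, Wang \emph{et al.}~\cite{WWL}.

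\medskip
\noindent In the interval setting, the generalized Hukuhara ($gH$) difference of Stefanini~\cite{Stef} leads to gradients whose components are intervals. Steepest descent, Newton and conjugate gradient methods based on them were developed by Mondal and Ghosh~\cite{MG} and Mondal \emph{et al.}~\cite{MGK,MGLL}. The work closest to ours is that of Jayswal and Sunidhi~\cite{JS}, who proposed a proximal gradient method for composite interval valued objectives. They showed that accumulation points in the interior of the domain are Pareto critical, and that the directions satisfy $\min_{j<k}\|d^j\|=O(k^{-1/2})$ \cite[Theorems~4.3 and~4.4]{JS}. These conclusions are the same as in the real valued case.

\medskip
\noindent Our starting point is that the widths of the interval gradients act on the iterates as dry friction. It is known that friction bounded away from zero forces finite length; see Adly and Attouch~\cite{AA}. Here, however, the friction depends on the point, the coordinate and the objective. It vanishes wherever a partial derivative of a width vanishes, which happens along hypersurfaces even for strongly convex widths. The main task is to control the iterates near these sets.

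\medskip
\noindent We keep the smoothness assumptions of~\cite{JS} and add only a condition on the widths. Our contributions are the following, where $\Delta$ denotes the total decrease of the midpoint of a regular objective (Definition~\ref{def:reg}).
\begin{itemize}
\item For the method of~\cite{JS} we remove the interiority assumption, and we prove convergence of the whole sequence under a weak condition on the widths (Theorem~\ref{thm:conv}).
\item With one more test in the line search, and with all smooth parts regular, we prove $\sum_k\|d^k\|\le C\sqrt\Delta$. Hence $\min_{j<k}\|d^j\|\le C\sqrt\Delta/k$ (Theorem~\ref{thm:length}).
\item A single regular objective already improves the exponent. The bound is $C\sqrt{\Delta\log k}\,k^{-1/2-1/(2n)}$ if the other smooth parts are regular or real valued, and $C\sqrt\Delta\,(\log k)^{1/4}k^{-1/2-1/(4n)}$ if they are arbitrary (Theorem~\ref{thm:mixed}).
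\item The exponents $1$ and $\frac12+\frac1{2n}$ cannot be increased, and without the added test the exponent falls back to $\frac12$ (Section~\ref{sec:test}).
\end{itemize}

\noindent Section~\ref{sec:pre} contains the definitions and Section~\ref{sec:method} describes the method. The convergence theorems are proved in Section~\ref{sec:conv}, and their sharpness in Section~\ref{sec:test}. Section~\ref{sec:app} treats portfolio selection, and Section~\ref{sec:end} lists some open questions.

\section{Preliminaries}\label{sec:pre}

This section fixes the notation, introduces regular IVFs and states the problem.

\subsection*{Notations and basic concepts}
We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_n$ for the standard basis, and $|d|=(|d_1|,\dots,|d_n|)^\top$. The class of proper, convex, lower semicontinuous functions on $\R^n$ is $\Gamma_0(\R^n)$. The following classical result is used only in Section~\ref{sec:test}.

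\begin{theorem}[Whitney--Glaeser; see~\cite{DHLL}]\label{thm:whitney}
Let $Y\subset\R^n$ be finite, and let $u:Y\to\R$ and $G:Y\to\R^n$ satisfy
\[
|u(y)-u(x)-G(x)^\top(y-x)|\le K\|x-y\|^2,\qquad \|G(x)-G(y)\|\le K\|x-y\|
\]
for all $x,y\in Y$. Then $u$ extends to a differentiable function on $\R^n$ whose gradient equals $G$ on $Y$ and has a Lipschitz constant depending only on $n$ and $K$.
\end{theorem}

\subsection*{Interval analysis}
Let $\IR$ be the set of compact intervals, with the usual sum $\oplus$ and scalar multiple $\odot$. For $\mathcal U=[\underline{\mathcal U},\overline{\mathcal U}]$ put
\[
\md\mathcal U=\tfrac12(\underline{\mathcal U}+\overline{\mathcal U}),\qquad
\rad\mathcal U=\tfrac12(\overline{\mathcal U}-\underline{\mathcal U}),\qquad
\|\mathcal U\|_{\IR}=|\md\mathcal U|+\rad\mathcal U .
\]
The width of $\mathcal U$ is $2\rad\mathcal U$. The $gH$-difference $\mathcal U\ominus_{gH}\mathcal V$ is the interval with midpoint $\md\mathcal U-\md\mathcal V$ and radius $|\rad\mathcal U-\rad\mathcal V|$. We write $\mathcal U\preceq\mathcal V$ if $\underline{\mathcal U}\le\underline{\mathcal V}$ and $\overline{\mathcal U}\le\overline{\mathcal V}$.

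\subsection*{Interval valued functions}

\begin{definition}[$gH$-Lipschitz gradient~\cite{MG}]
The $gH$-gradient $\nabla_{gH}f(x)$ of $f:\R^n\to\IR$ is the vector with components $\lim_{t\to0}t^{-1}\odot(f(x+te_j)\ominus_{gH}f(x))$. It is $gH$-Lipschitz with constant $L$ if it exists everywhere and
\[
\sum_{j=1}^n\|\nabla_{gH}f(x)_j\ominus_{gH}\nabla_{gH}f(y)_j\|_{\IR}\le L\|x-y\|\qquad\text{for all }x,y\in\R^n.
\]
\end{definition}

\noindent We always take $L\ge1$. For such an $f$, put $c=\md f$, $w=\rad f$ and $r_j(x)=\rad\nabla_{gH}f(x)_j$. By the definition of $\ominus_{gH}$,
\[
\md\nabla_{gH}f(x)_j=\partial_jc(x),\qquad r_j(x)=\lim_{t\to0}\frac{|w(x+te_j)-w(x)|}{|t|}.
\]
Thus $\nabla c$ and $r=(r_1,\dots,r_n)^\top$ are $L$-Lipschitz, and $r=|\nabla w|$ wherever $w$ is differentiable.

\begin{lemma}\label{lem:taylor}
For all $x,s\in\R^n$,
\[
|c(x+s)-c(x)-\nabla c(x)^\top s|\le\tfrac L2\|s\|^2,\qquad
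|w(x+s)-w(x)|\le r(x)^\top|s|+\tfrac L2\|s\|^2 .
\]
\end{lemma}
\begin{proof}
The first inequality is standard. On a segment parallel to $e_j$, the Dini derivatives of $w$ are bounded in absolute value by the maximum of $r_j$ on that segment, so $w$ is Lipschitz there with this constant. Join $x$ to $x+s$ by finer and finer axis-parallel staircases. In the limit we get $|w(x+s)-w(x)|\le\int_0^1r(x+ts)^\top|s|\,dt$, and the second inequality follows.
\end{proof}

\begin{definition}[Regular and crisp IVFs]\label{def:reg}
The IVF $f$ is \emph{regular} on $\Omega\subseteq\R^n$ with modulus $\mu\in(0,1]$ if for all $x,y\in\Omega$ there is an index $j$ such that
\begin{equation}\label{eq:reg}
|x_j-y_j|\ge\mu\|x-y\|\qquad\text{and}\qquad r_j(x)+r_j(y)\ge\mu\|x-y\|.
\end{equation}
It is \emph{crisp} if $r\equiv0$, as is the case for real valued functions.
\end{definition}

\noindent Regularity places no restriction on the midpoint $c$.

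\begin{proposition}\label{prop:reg}
The IVF $f$ is regular on $\Omega$ in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $w$ is differentiable and strongly convex.
\item Near $\Omega$, $w$ is a quadratic function whose Hessian $Q$ has no vanishing principal minor.
\item $\Omega$ is compact and $r_1,\dots,r_n$ are positive on $\Omega$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The function $\partial_jw$ is continuous and its absolute value is $L$-Lipschitz, so it is itself $L$-Lipschitz. If $\nu$ is the modulus of strong convexity, then some $j$ satisfies
\[
|\partial_jw(x)-\partial_jw(y)|\,|x_j-y_j|\ge\nu\|x-y\|^2/n .
\]
This gives \eqref{eq:reg} with $\mu=\nu/(nL)$.

(ii) Suppose $v\ne0$ and $v_j(Qv)_j=0$ for all $j$. Then the principal submatrix of $Q$ indexed by the support of $v$ is singular, which is excluded. Hence $\mu=\min_{\|v\|=1}\max_j\min\{|v_j|,|(Qv)_j|\}$ is positive. Now use $r_j(x)+r_j(y)\ge|(Q(x-y))_j|$.

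(iii) Choose $j$ with $|x_j-y_j|$ maximal, and note that $r_j$ is bounded away from zero while $\|x-y\|$ is bounded.
\end{proof}

\subsection*{Multiobjective interval valued composite optimization problem}
As in~\cite{JS}, we consider
\[
\textbf{MIVOP}_C\qquad\min_{x\in\R^n}F(x)=(F_1(x),\dots,F_m(x))^\top,\qquad F_i=f_i\oplus g_i .
\]
Each $f_i:\R^n\to\IR$ has a $gH$-Lipschitz gradient with constant $L$. Each $g_i=[\underline g_i,\overline g_i]$ has endpoints in $\Gamma_0(\R^n)$, and the intersection $\dom F$ of their domains is nonempty. We write $c_i$, $w_i$ and $r_i=(r_{i1},\dots,r_{in})^\top$ for the functions attached above to $f_i$, and we put $M_i=\md F_i$.

\begin{definition}[Pareto criticality]\label{def:crit}
A point $x\in\dom F$ is Pareto critical if no $d\in\R^n$ satisfies
\begin{equation}\label{eq:crit}
\nabla c_i(x)^\top d+r_i(x)^\top|d|+\max\{\underline g_i'(x;d),\overline g_i'(x;d)\}<0\qquad\text{for all }i .
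\end{equation}
\end{definition}

\begin{remark}
The left side of \eqref{eq:crit} is the upper endpoint of the interval $\nabla_{gH}f_i(x)^\top\odot d\oplus g'_{gH,i}(x;d)$ in the criticality condition of~\cite{JS}. By Lemma~\ref{lem:basic} below, Definition~\ref{def:crit} describes exactly the points at which the method of~\cite{JS} stops. Two stronger readings of that condition are therefore not available, either there or here.

First, the upper endpoint must be required to be strictly negative. For $f=[0,0]$ and $g(x)=[0,(x-1)^2]$ the method stops at $0$, although $g'_{gH}(0;1)=[-2,0]$.

Second, $\nabla_{gH}f(x)^\top\odot d$ can be wider than the $gH$-directional derivative. For $g=[0,0]$ and $f(x)=[2x_1-x_2,\ 2x_2-x_1+\|x\|^2+5]$, both components of $\nabla_{gH}f(0)$ equal $[-1,2]$. The method stops at $0$, although both endpoints decrease along $(-1,-1)$.
\end{remark}

\section{Proximal gradient method}\label{sec:method}

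In this section we recall the direction of~\cite{JS}, state the algorithm and derive its descent inequalities. For $x\in\dom F$ let
\begin{gather*}
\overline h_i(x;d)=\nabla c_i(x)^\top d+r_i(x)^\top|d|+\max_{g\in\{\underline g_i,\overline g_i\}}\big(g(x+d)-g(x)\big),\\
\psi(x;d)=\max_i\overline h_i(x;d),\qquad\phi(x;d)=\psi(x;d)+\tfrac12\|d\|^2 .
\end{gather*}
The function $\phi(x;\cdot)$ is proper, lower semicontinuous and strongly convex with modulus $1$. We denote its minimizer by $\alpha(x)$ and its minimum by $\beta(x)$. The next lemma is essentially in~\cite{JS,TFY1}.

\begin{lemma}\label{lem:basic}
For $x\in\dom F$ we have $\|\alpha(x)\|^2\le-2\beta(x)$ and $\psi(x;\alpha(x))\le\min\{\beta(x),-\|\alpha(x)\|^2\}$. Moreover, $x$ is Pareto critical if and only if $\beta(x)=0$.
\end{lemma}
\begin{proof}
Strong convexity gives $0=\phi(x;0)\ge\beta(x)+\frac12\|\alpha(x)\|^2$, which implies both inequalities. As $t\downarrow0$, the quotient $\overline h_i(x;td)/t$ decreases to the left side of \eqref{eq:crit}. So if $\beta(x)<0$, then $d=\alpha(x)$ satisfies \eqref{eq:crit}. Conversely, if $d$ satisfies \eqref{eq:crit}, then $\phi(x;td)<0$ for small $t>0$.
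\end{proof}

\begin{algorithm}[H]
\caption{Proximal gradient method with a midpoint test}\label{alg}
\begin{algorithmic}[1]
\State Choose $x^0\in\dom F$, $\sigma,\gamma\in(0,1)$ and $\epsilon\ge0$. Set $k=0$.
\State Compute $d^k=\alpha(x^k)$ and $\beta(x^k)$. If $\beta(x^k)\ge-\epsilon$, stop.
\State Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that, for all $i$,
\begin{align}
F_i(x^k+td^k)&\preceq F_i(x^k)\oplus\sigma t\,\overline h_i(x^k;d^k)\odot[1,1],\label{eq:armijo}\\
c_i(x^k+td^k)&\le c_i(x^k)+t\nabla c_i(x^k)^\top d^k+(1-\sigma)t\|d^k\|^2.\label{eq:test}
\end{align}
\State Set $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and go to Step 2.
\end{algorithmic}
\end{algorithm}

\noindent Without \eqref{eq:test}, this is the algorithm of~\cite{JS}. Condition \eqref{eq:test} is the usual backtracking test of proximal gradient methods~\cite{BT}, applied to the midpoints, and it needs no further function evaluations. It holds automatically if every $c_i$ is concave or has a $2(1-\sigma)$-Lipschitz gradient. In that case the two algorithms coincide.

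\medskip
\noindent In the analysis we take $\epsilon=0$. If the algorithm stops, we continue the sequence as a constant. Put
\[
s^k=x^{k+1}-x^k,\qquad\omega_k=\sqrt{-2\beta(x^k)},\qquad t_{\min}=\frac{\gamma(1-\sigma)}L,\qquad\kappa=\frac{\sigma t_{\min}}2<1 .
\]
By Lemma~\ref{lem:basic}, $\|s^k\|\le\|d^k\|\le\omega_k$. So a bound on $\omega_k$ controls both the direction and the quantity in the stopping test.

\begin{lemma}\label{lem:descent}
With or without \eqref{eq:test}, we have $t_k\ge t_{\min}$, both endpoints of each $F_i$ decrease by at least $\kappa\omega_k^2$ at step $k$, and
\begin{equation}\label{eq:weak}
r_i(x^k)^\top|s^k|\le M_i(x^k)-M_i(x^{k+1})+\tfrac L2\omega_k^2 .
\end{equation}
With \eqref{eq:test}, we have in addition, for each $i$ and each $g\in\{\underline g_i,\overline g_i\}$,
\begin{equation}\label{eq:strong}
r_i(x^k)^\top|s^k|+\kappa\omega_k^2\le(c_i+g)(x^k)-(c_i+g)(x^{k+1}).
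\end{equation}
\end{lemma}
\begin{proof}
Write $x=x^k$, $d=d^k$, $\overline h_i=\overline h_i(x;d)$ and $\psi=\psi(x;d)$. For $t\in(0,1]$, convexity gives $g(x+td)-g(x)\le t(g(x+d)-g(x))$. By Lemma~\ref{lem:taylor}, each endpoint of $F_i$ therefore changes by at most $t\overline h_i+Lt^2\|d\|^2$. Since $\overline h_i\le\psi\le-\|d\|^2$, condition \eqref{eq:armijo} holds for $t\le(1-\sigma)/L$, and so does \eqref{eq:test}. Thus $t_k\ge t_{\min}$. The stated decrease follows from $\overline h_i\le\psi\le-\omega_k^2/2$.

Next, the same convexity inequality gives
\[
(c_i+g)(x^{k+1})-(c_i+g)(x)+r_i(x)^\top|s^k|\le t_k\psi+\big[c_i(x^{k+1})-c_i(x)-\nabla c_i(x)^\top s^k\big].
\]
The bracket is at most $\frac L2\omega_k^2$, and averaging over the two choices of $g$ gives \eqref{eq:weak}. Under \eqref{eq:test} the bracket is at most $-(1-\sigma)t_k\psi$. The right side is then at most $\sigma t_k\psi\le-\kappa\omega_k^2$.
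\end{proof}

\section{Convergence analysis}\label{sec:conv}

We first prove convergence of the iterates and then turn to rates. The first result covers the algorithm of~\cite{JS} as it stands. It uses the following condition, which is weaker than the regularity of one $f_i$ on $\dom F$.
\begin{enumerate}[label=\textbf{(N)}]
\item There is no connected set $\mathcal K\subseteq\dom F$ with more than one point such that, for each $j$, either $x_j$ is constant on $\mathcal K$ or $r_{1j},\dots,r_{mj}$ all vanish on $\mathcal K$.
\end{enumerate}

\begin{theorem}\label{thm:conv}
Let $\{x^k\}$ be generated by Algorithm~\ref{alg}, with or without \eqref{eq:test}.
\begin{enumerate}[label=(\roman*)]
\item Every accumulation point lies in $\dom F$ and is Pareto critical.
\item If \textup{(N)} holds and there is an accumulation point, then the whole sequence converges.
\end{enumerate}
\end{theorem}
\begin{proof}
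(i) Let $x^{k_q}\to\bar x$. The endpoints of $F_i$ are lower semicontinuous and nonincreasing along the sequence. Hence $\bar x\in\dom F$ and $F_i(\bar x)\preceq F_i(x^k)$ for all $k$. Lemma~\ref{lem:descent} then gives
\begin{equation}\label{eq:sums}
\sum_k\omega_k^2<\infty,\qquad\sum_kr_i(x^k)^\top|s^k|<\infty\quad\text{for all }i .
\end{equation}
Let $y\in\dom F$. By lower semicontinuity of $\underline g_i$ and $\overline g_i$,
\[
0=\lim_q\beta(x^{k_q})\le\limsup_q\phi(x^{k_q};y-x^{k_q})\le\phi(\bar x;y-\bar x).
\]
Thus $\beta(\bar x)=0$.

(ii) Put $Z(x)=\{j:\sum_ir_{ij}(x)=0\}$. Choose an accumulation point $z$ for which $Z(z)$ has the fewest elements, and suppose that $x^k\not\to z$. Take a closed ball $\mathcal B$ centred at $z$ so small that the sequence leaves it infinitely often and that $\sum_ir_{ij}>0$ on $\mathcal B$ for $j\notin Z(z)$.

There are indices $a_q\to\infty$ with $x^{a_q}\to z$. Follow the polygon through $x^{a_q},x^{a_q+1},\dots$ up to the first iterate outside $\mathcal B$. Since $s^k\to0$, a subsequence of these polygons converges in the Hausdorff metric to a compact connected set $\mathcal K\subseteq\mathcal B$. This set consists of accumulation points, and it contains $z$ and a boundary point of $\mathcal B$.

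For $j\notin Z(z)$, the variation of $x_j$ along the polygons tends to zero by \eqref{eq:sums}, so $x_j$ is constant on $\mathcal K$. For $x\in\mathcal K$ we have $Z(x)\subseteq Z(z)$, and hence $Z(x)=Z(z)$ by the choice of $z$. This contradicts (N).
\end{proof}

\begin{remark}
Condition (N) holds if one $w_i$ is differentiable and strictly convex. Indeed, on a set $\mathcal K$ as in (N) we would have $(\nabla w_i(x)-\nabla w_i(y))^\top(x-y)=0$.

It also holds if one $w_i$ agrees near $\dom F$ with a generic polynomial of a given degree $N\ge2$. To see this, suppose that the restriction of the leading form to each coordinate subspace has no nonzero complex critical point. For any index set $J$ and fixed values of $x_j$, $j\notin J$, the equations $\partial_jw_i=0$, $j\in J$, then have no solution at infinity, and so have finitely many solutions. The excluded forms are zeros of a product of resultants, which does not vanish at $\sum_jx_j^N$.
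\end{remark}

\medskip
\noindent For the rest of this section the test \eqref{eq:test} is in force. ``Regular'' means regular with modulus $\mu$ on a set containing the iterates. The letter $C$ denotes constants that depend only on $n,m,L,\mu,\sigma,\gamma$ and may change from line to line.

A \emph{window} is a nonempty set $I=[a,b)=\{a,\dots,b-1\}$ of indices with $\omega_k>0$. Its \emph{size} is
\[
S(I)=\max\Big\{\diam\{x^a,\dots,x^b\},\ \Big(\sum_{k\in I}\omega_k^2\Big)^{1/2}\Big\}>0,
\]
which is monotone under inclusion. We also define the dissipation and the truncated dissipation
\[
E_i(I)=\sum_{k\in I}\Big(r_i(x^k)^\top|s^k|+\omega_k^2\Big),\qquad
E_i^*(I)=\sum_{k\in I}\Big(\sum_j\min\{r_{ij}(x^k),S(I)\}\,|s^k_j|+\omega_k^2\Big).
\]
Summing \eqref{eq:strong} and averaging over $g$ gives
\begin{equation}\label{eq:budget}
\kappa E_i^*(I)\le\kappa E_i(I)\le M_i(x^a)-M_i(x^b)\le\Delta_i:=M_i(x^0)-\inf_kM_i(x^k).
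\end{equation}
The number $\Delta_i$ is finite when $\{F_i(x^k)\}$ is bounded below, which is the hypothesis of \cite[Theorem~4.4]{JS}.

\medskip
\noindent The next two lemmas bound the dissipation from below and from above.

\begin{lemma}\label{lem:lower}
If $f_i$ is regular, then $S(I)^2\le CE_i^*(I)$ for every window $I$.
\end{lemma}
\begin{proof}
Let $I=[a,b)$ and $S=S(I)$. We may assume that $S$ is the diameter of $\{x^a,\dots,x^b\}$, since otherwise the claim is trivial. Put $\eta=\mu/(8L)$ and $R_q=\eta^qS$. If some step in $I$ is longer than $R_n/(4L)$, then $E_i^*(I)\ge R_n^2/(4L)^2$ and we are done. Assume that there is no such step.

The integers
\[
N_q=\max_{a\le k\le b}\#\{j:r_{ij}(x^k)\ge R_q\}
\]
are nondecreasing in $q$ and lie between $0$ and $n$. Hence $N_q=N_{q+1}$ for some $q\in\{0,\dots,n\}$. Let $x$ be an iterate attaining $N_q$, and let $A=\{j:r_{ij}(x)\ge R_q\}$.

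One of $x^a,\dots,x^b$ is at distance at least $S/2$ from $x$. Move from $x$ towards it along the sequence, forwards or backwards, and stop at the first iterate $y$ with $\|y-x\|\ge R_q/(4L)$. All iterates visited, including $y$, lie within $R_q/(2L)$ of $x$. At all of them,
\[
r_{ij}\ge R_q/2\ge R_{q+1}\qquad\text{for }j\in A .
\]
Since $N_{q+1}=\#A$, every $j\notin A$ satisfies $r_{ij}(x)+r_{ij}(y)<2R_{q+1}\le\mu\|x-y\|$. The index $j$ given by \eqref{eq:reg} therefore belongs to $A$. The steps between $x$ and $y$ now give
\[
E_i^*(I)\ge\frac{R_q}2\,|x_j-y_j|\ge\frac{\mu R_q^2}{8L}\ge\eta^{2n+1}S^2.\qedhere
\]
\end{proof}

\noindent For the upper bound we test the subproblem at the start of a window with the total displacement over the window. This resembles the way stability and energy inequalities are combined for rate-independent systems~\cite{MT}.

\begin{lemma}\label{lem:upper}
Let $I=[a,b)$ be a window and let $\rho=\|x^b-x^a\|$. There is an index $i=i(I)$ such that
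\begin{equation}\label{eq:upper}
E_i^*(I)\le C\big(\omega_a^2+S(I)\rho\big).
\end{equation}
If this $f_i$ is regular, then $S(I)\le C(\omega_a+\rho)$. If it is regular or crisp, then
\begin{equation}\label{eq:chord}
\sum_{k\in I}\omega_k^2\le C(\omega_a^2+\rho^2).
\end{equation}
\end{lemma}
\begin{proof}
Put $v=x^b-x^a$ and $S=S(I)$. Since $\phi(x^a;v)\ge\beta(x^a)$, there are $i$ and $g\in\{\underline g_i,\overline g_i\}$ with
\[
\nabla c_i(x^a)^\top v+r_i(x^a)^\top|v|+g(x^b)-g(x^a)\ge-\tfrac12\omega_a^2-\tfrac12\rho^2 .
\]
Sum \eqref{eq:strong} over $I$ for this pair $(i,g)$ and use Lemma~\ref{lem:taylor}. As $L\ge1$, we obtain
\begin{equation}\label{eq:window}
\sum_{k\in I}r_i(x^k)^\top|s^k|+\kappa\sum_{k\in I}\omega_k^2\le r_i(x^a)^\top|v|+\tfrac12\omega_a^2+L\rho^2 .
\end{equation}
If $f_i$ is crisp, this proves \eqref{eq:chord}.

In general, put $u_j=\max\{r_{ij}(x^a)-2LS,0\}$. For $k\in I$ we have
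\[
r_{ij}(x^k)-u_j\ge\min\{r_{ij}(x^k),S\}.
\]
This is clear if $u_j=0$, and otherwise the left side is at least $2LS-LS\ge S$. Subtract $\sum_{k\in I}u^\top|s^k|$ from the left side of \eqref{eq:window}, and subtract $u^\top|v|$, which is no larger, from the right side. This gives
\[
\kappa E_i^*(I)\le2LS\sqrt n\,\rho+\tfrac12\omega_a^2+L\rho^2 .
\]
Since $\rho\le S$, \eqref{eq:upper} follows.

If $f_i$ is regular, Lemma~\ref{lem:lower} and $\omega_a\le S$ give $S^2\le CS(\omega_a+\rho)$. Hence $S\le C(\omega_a+\rho)$, which also implies \eqref{eq:chord}.
\end{proof}

\noindent We can now prove the first of the two rate theorems.

\begin{theorem}\label{thm:length}
Suppose that $f_1,\dots,f_m$ are regular and that $\Delta=\min_i\Delta_i$ is finite. Then the sequence generated by Algorithm~\ref{alg} satisfies
\[
\sum_{k=0}^\infty\|d^k\|\le\sum_{k=0}^\infty\omega_k\le C\sqrt\Delta .
\]
In particular, it has finite length and converges to a Pareto critical point. Moreover,
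\[
\min_{0\le j<k}\|d^j\|\le\min_{0\le j<k}\omega_j\le\frac{C\sqrt\Delta}k\qquad\text{for all }k\ge1,
\]
and both minima are $o(1/k)$.
\end{theorem}
\begin{proof}
For a window $I$ put $\ell(I)=\sum_{k\in I}\omega_k$ and $V_j(I)=\sum_{k\in I}|s_j^k|$.

\medskip
\noindent\emph{Step 1: three properties of windows.} There is a constant $K\ge1$, depending on the same data as $C$, such that every window $I=[a,b)$ satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item $S(I)\le K(\omega_a+\|x^b-x^a\|)$.
\item $\sum_pS(I_p)^2\le KS(I)^2$ for any disjoint windows $I_p\subseteq I$.
\item With $i=i(I)$, we have $V_j(I)\le KS(I)$ whenever $r_{ij}(x^a)\ge2LS(I)$.
\end{enumerate}
Indeed, (a) is part of Lemma~\ref{lem:upper}, and \eqref{eq:upper} gives $E_i^*(I)\le CS(I)^2$ for $i=i(I)$. Then (b) follows from Lemma~\ref{lem:lower} and $\sum_pE_i^*(I_p)\le E_i^*(I)$. Under the hypothesis of (c) we have $r_{ij}(x^k)\ge S(I)$ for all $k\in I$, so $S(I)V_j(I)\le E_i^*(I)$.

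\medskip
\noindent\emph{Step 2: induction on the coordinates.} For $J\subseteq\{1,\dots,n\}$ put $\tau_J(I)=\sum_{j\notin J}V_j(I)$. We claim that
\begin{equation}\label{eq:claim}
\ell(I)\le C\big(S(I)+\tau_J(I)\big)\qquad\text{for every window }I .
\end{equation}
Assume the claim for all proper subsets of $J$; for $J=\emptyset$ this assumes nothing. Write $\tau=\tau_J$, and let
\[
\zeta(x)=\min_i\max_{j\in J}r_{ij}(x),
\]
with $\zeta=0$ if $J=\emptyset$. Split $I$ from left to right into windows $W=[a,b)$ as follows. Given $a$, let $b>a$ be the least integer with $2LS([a,b))>\zeta(x^a)$. If no such window fits in $I$, let $W$ be the rest of $I$.

The set $W^-=[a,b-1)$ is either empty or a window with $2LS(W^-)\le\zeta(x^a)$. In the second case $J\neq\emptyset$, and (c) gives an index $j\in J$ with $V_j(W^-)\le KS(W^-)$. The claim for $J\setminus\{j\}$ then yields $\ell(W^-)\le C(S(W^-)+\tau(W^-))$. Since $\omega_{b-1}\le S(W)$, in both cases
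\[
\ell(W)\le C\big(S(W)+\tau(W)\big).
\]
As $\ell$ and $\tau$ are additive, \eqref{eq:claim} will follow from
\begin{equation}\label{eq:pack}
\sum_WS(W)\le C\big(S(I)+\tau(I)\big).
\end{equation}

\noindent\emph{Step 3: proof of \eqref{eq:pack}.} The last piece has size at most $S(I)$. To every other piece $W=[a,b)$ we can assign a type $i$ such that $r_{ij}(x^a)\le2LS(W)$ for all $j\in J$. It suffices to treat one type. Let $W_1,\dots,W_P$ be the pieces of that type in increasing order, with first indices $a_p$ and sizes $S_p$. For $p<p'$ put $\tau(p,p')=\tau([a_p,a_{p'}))$.

Apply \eqref{eq:reg} to $f_i$ at $x^{a_p}$ and $x^{a_{p'}}$. Use its second inequality if $j\in J$ and its first if $j\notin J$. This gives
\[
\mu\|x^{a_p}-x^{a_{p'}}\|\le2L(S_p+S_{p'})+\tau(p,p').
\]
By (a) and $\omega_{a_p}\le S_p$, with $K_1=K(1+2L/\mu)$,
\begin{equation}\label{eq:between}
S([a_p,a_{p'}))\le K_1\big(S_p+S_{p'}+\tau(p,p')\big).
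\end{equation}
Let $B=\lceil400KK_1^4\rceil+2$. We show that
\begin{equation}\label{eq:convex}
S_q\le\tfrac14(S_{q-B}+S_{q+B})+4K_1\tau(q-B,q+B)\qquad\text{for }B<q\le P-B .
\end{equation}
Suppose that this fails for some $q$. Then $S_{q-B}+S_{q+B}<4S_q$ and $\tau(q-B,q+B)<S_q/(4K_1)$. By \eqref{eq:between}, the window $U=[a_{q-B},a_{q+B})$ has $S(U)\le5K_1S_q$.

Call $W_p$ small if $S_p<S_q/(4K_1)$. If $U$ contained small pieces $W_p$ and $W_{p'}$ with $p<q<p'$, then \eqref{eq:between} would give $S_q\le S([a_p,a_{p'}))\le\frac34S_q$, which is impossible. So on one side of $W_q$ no piece in $U$ is small, and there are at least $B-1$ pieces on that side. By (b),
\[
(B-1)\frac{S_q^2}{16K_1^2}\le25KK_1^2S_q^2,
\]
contrary to the choice of $B$. This proves \eqref{eq:convex}.

Now sum \eqref{eq:convex} over $q$, and bound the remaining at most $2B$ sizes by $S(I)$. Each index lies in at most $2B$ of the windows $[a_{q-B},a_{q+B})$, so
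\[
\sum_{q=1}^PS_q\le2BS(I)+\frac12\sum_{q=1}^PS_q+8BK_1\tau(I).
\]
This proves \eqref{eq:pack} and completes the induction.

\medskip
\noindent\emph{Step 4: conclusion.} For $J=\{1,\dots,n\}$, \eqref{eq:claim} reads $\ell(I)\le CS(I)$. By Lemma~\ref{lem:lower} and \eqref{eq:budget}, $S(I)^2\le C\Delta_i$ for every $i$. Hence $\sum_k\omega_k\le C\sqrt\Delta$. The sequence therefore converges, and its limit is Pareto critical by Theorem~\ref{thm:conv}(i). The bound on the minimum is immediate. Finally, $k\min_{j<k}\omega_j\le2\sum_{j\ge\lfloor k/2\rfloor}\omega_j\to0$.
\end{proof}

\noindent In applications, some objectives may be known exactly. We now show that one regular objective is enough to improve the exponent.

\begin{theorem}\label{thm:mixed}
Suppose that $f_1$ is regular and $\Delta_1<\infty$. Let $p=1$ if every $f_i$ is regular or crisp, and let $p=2$ otherwise. Then the sequence generated by Algorithm~\ref{alg} converges to a Pareto critical point. For every $\delta>0$, with $X=\Delta_1/\delta^2$,
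\begin{equation}\label{eq:count}
\#\{k:\omega_k\ge\delta\}\le C\big(X^p\log(2+X)\big)^{\frac n{pn+1}} .
\end{equation}
Consequently, for all $k\ge2$,
\begin{equation}\label{eq:rate}
\min_{0\le j<k}\|d^j\|\le\min_{0\le j<k}\omega_j\le C\sqrt{\Delta_1}\,(\log k)^{\frac1{2p}}\,k^{-\frac12-\frac1{2pn}} .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lower} and \eqref{eq:budget}, $\|x^b-x^a\|^2\le C(M_1(x^a)-M_1(x^b))$ for $a<b$. So the sequence is Cauchy, and Theorem~\ref{thm:conv}(i) applies to its limit.

To prove \eqref{eq:count}, it suffices to bound the number $N$ of indices with $\delta\le\omega_k<2\delta$ by the same expression, because the bounds for $\delta,2\delta,4\delta,\dots$ decay geometrically. Assume $N\geq1$, and let $k_1<\dots<k_N$ be these indices. By \eqref{eq:budget}, $N\le X/\kappa$. Put
\[
\Lambda=\frac{2X}{\kappa N}\ge2 .
\]

\noindent\emph{Step 1: selection of indices.} We use a discrete form of Riesz's rising sun lemma. Call $u\in\{1,\dots,N\}$ \emph{good} if
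\[
E_1([k_u,k_v))\le\Lambda\delta^2(v-u)\qquad\text{whenever }u<v\le N .
\]
Take the least $u$ that is not good, together with a $v$ violating this inequality, and repeat starting from $v$. The resulting intervals $[u,v)$ are disjoint and cover all indices that are not good. By \eqref{eq:budget}, their total length is at most $\Delta_1/(\kappa\Lambda\delta^2)=N/2$. So at least $N/2$ indices are good.

Let $C_0$ be a constant valid in \eqref{eq:upper} and \eqref{eq:chord}, and put $B=\lceil8C_0\rceil$. Select every $B$-th good index, starting with the first. At least $N/(2B)$ indices are selected.

\medskip
\noindent\emph{Step 2: separation.} Let $u<v$ be selected. Put $I=[k_u,k_v)$, $x=x^{k_u}$, $y=x^{k_v}$, $\rho=\|x-y\|$, $S=S(I)$ and $E=E_1(I)$. We have
\[
(v-u)\delta^2\le\sum_{k\in I}\omega_k^2,\qquad C_0\,\omega_{k_u}^2\le\tfrac12(v-u)\delta^2 .
\]
So Lemma~\ref{lem:upper} gives $(v-u)\delta^2\le2C_0S\rho$, and it gives $(v-u)\delta^2\le2C_0\rho^2$ if $p=1$. Recall that $u$ is good and that $S^2\le CE$ by Lemma~\ref{lem:lower}. Hence $E\le C\Lambda\rho\sqrt E$ in general, and $E\le C\Lambda\rho^2$ if $p=1$. In either case,
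\begin{equation}\label{eq:E}
\delta^2\le E\le C\Lambda^p\rho^2 .
\end{equation}

Let $j$ be the index given by \eqref{eq:reg} for $f_1$ at $x$ and $y$, and put $\theta=\max\{r_{1j}(x),r_{1j}(y)\}$. Then $\theta\ge\mu\rho/2$. We claim that $\theta\le C\Lambda^p\rho$. If $\theta\le2LS$, this follows from $S^2\le CE$ and \eqref{eq:E}. Otherwise $r_{1j}(x^k)\ge\theta/2$ for all $k\in I$. Then $E\ge\theta\mu\rho/2$, and \eqref{eq:E} again gives the claim.

Since $\mu\rho\le|x_j-y_j|\le\rho$, there is a constant $K\ge1$, depending on the same data as $C$, with
\begin{equation}\label{eq:sep}
\frac{\theta}{K\Lambda^p}\le|x_j-y_j|\le K\theta .
\end{equation}
Moreover, $\rho\ge\delta/(C\Lambda)$ by \eqref{eq:E}, and $\rho\le S\le C\sqrt{\Delta_1}$. So $\theta$ lies in an interval
\[
\Theta=\big[\delta/(C\Lambda),\ C\Lambda^2\sqrt{\Delta_1}\big]
\]
that does not depend on $u$ and $v$. As $\Lambda\le CX$, this interval meets at most $C\log(2+X)$ of the intervals $(2^{q-1},2^q]$, $q\in\mathbb Z$.

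\medskip
\noindent\emph{Step 3: counting.} Put $Q=\lceil2K^2\Lambda^p\rceil+2$. To each selected iterate $x$ and each coordinate $j$ we attach a label. If $r_{1j}(x)\notin\Theta$, the label is a fixed symbol $*$. Otherwise it is the pair
\[
\Big(q,\ \big\lfloor2K\Lambda^p2^{-q}x_j\big\rfloor\bmod Q\Big),\qquad\text{where }2^{q-1}<r_{1j}(x)\le2^q .
\]
Take two selected indices, with $x,y,j,\theta$ as in Step 2, and suppose that their $j$-th labels agree. Since $\theta\in\Theta$, the common label is not $*$, and $2^{q-1}<\theta\le2^q$. By \eqref{eq:sep},
\[
1\le2K\Lambda^p2^{-q}|x_j-y_j|\le2K^2\Lambda^p .
\]
The two integer parts thus differ by at least $1$ and by less than $Q$, a contradiction.

Distinct selected indices therefore have distinct vectors of labels. It follows that
\[
\frac N{2B}\le\big(C\Lambda^p\log(2+X)\big)^n\le C\Big(\frac XN\Big)^{pn}\log^n(2+X),
\]
and this proves \eqref{eq:count}.

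Finally, let $\delta=\min_{j<k}\omega_j$, which we may assume positive. If $X\ge k^2$, then $\delta\le\sqrt{\Delta_1}/k$ and \eqref{eq:rate} holds. Otherwise \eqref{eq:count} gives $k\le C(X^p\log k)^{n/(pn+1)}$, which rearranges to \eqref{eq:rate}.
\end{proof}

\begin{remark}
With a tolerance $\epsilon>0$, the standard estimate $\kappa\sum_k\omega_k^2\le\Delta_i$ bounds the number of iterations by $O(\epsilon^{-1})$. Theorem~\ref{thm:length} reduces this to $O(\epsilon^{-1/2})$. Theorem~\ref{thm:mixed} with $p=1$ reduces it to $O\big((\epsilon^{-1}\log\epsilon^{-1})^{n/(n+1)}\big)$. There is no conflict with the lower bounds in~\cite{CGT,GDopt}, which concern crisp objectives. Our constants depend on $n$ and deteriorate as $\mu\to0$.
\end{remark}

\section{Test problems}\label{sec:test}

In this section we give three families of problems on which the iterates can be computed exactly. In each of them $w_1(x)=\frac12\|x\|^2$. Thus $r_1(x)=|x|$, and $f_1$ is regular on $\R^n$ with $\mu=1/\sqrt n$. The constant $L$ depends only on $n$. Both endpoints of every $g_i$ equal the indicator function of a compact convex set $\mathcal D$.

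When $m=1$, the subproblem without the constraint $x+d\in\mathcal D$ is separable, and its solution is
\begin{equation}\label{eq:soft}
d_j=-\operatorname{sign}(\partial_jc_1(x))\max\{|\partial_jc_1(x)|-|x_j|,\,0\}.
\end{equation}
If $x+d\in\mathcal D$, then $d=\alpha(x)$ and $\overline h_1(x;d)=-\|d\|^2$.

\begin{example}[The bound of Theorem~\ref{thm:length} is sharp]
Fix $k\ge1$ and put $\eta=1/k$. Let $m=1$, let $\mathcal D$ be the unit ball, and let
\[
f_1(x)=[-\eta x_1-\|x\|^2,\ -\eta x_1],\qquad x^0=0 .
\]
At $x=j\eta e_1$ with $0\le j<k$, formula \eqref{eq:soft} gives $d=\eta e_1$. The unit step lowers both endpoints by at least $\eta^2$, and $c_1$ is concave, so this step is accepted. Hence $\min_{j<k}\|d^j\|=1/k$, while $\Delta_1\le3/2$.
\end{example}

\begin{example}[The test \eqref{eq:test} is needed]
Fix $k\ge2$ and put $\eta=1/k$. Let $m=1$, $\mathcal D=[-3,3]^3$ and
\[
f_1(x)=\big[x_1^2-x_2^2+\eta(x_3-x_2),\ 2x_1^2+x_3^2+\eta(x_3-x_2)\big].
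\]
Consider the points $x^j=\big((-1)^j\sqrt\eta/2,\ 1+j\eta,\ 2-j\eta\big)$ for $0\le j\le k$. For $j<k$, formula \eqref{eq:soft} gives $d^j=(-2x_1^j,\eta,-\eta)=x^{j+1}-x^j$. Thus $\overline h_1(x^j;d^j)=-\eta-2\eta^2\ge-2\eta$. The unit step lowers both endpoints by at least $2\eta$, so it satisfies \eqref{eq:armijo}.

The algorithm without \eqref{eq:test} therefore generates these points, and $\min_{j<k}\|d^j\|\ge k^{-1/2}$. Here $\Delta_1$ is bounded independently of $k$. So the rate in \cite[Theorem~4.4]{JS} is exact for the original line search, even for a strongly convex width.
\end{example}

\noindent The last family shows that the dependence on $n$ in the exponent of Theorem~\ref{thm:mixed} is real. As in the worst-case examples of~\cite{CGT}, we prescribe the iterates first and interpolate afterwards.

\begin{theorem}\label{thm:sharp}
For all $n\ge1$ and $k\ge1$ there is a problem with $m=2$, with $f_1$ regular and $f_2$ crisp, and with $L$ and $\mu$ depending only on $n$, on which Algorithm~\ref{alg} satisfies
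\[
\min_{0\le j<k}\|d^j\|\ge c\,\sqrt{\Delta_1}\,k^{-\frac12-\frac1{2n}}>0 .
\]
The constant $c$ depends only on $n$ and $\sigma$.
\end{theorem}
\begin{proof}
Let $\lambda\ge2$ be the least integer such that $P=\lambda^2$ satisfies $P^n>k$ and $P\ge1/(1-\sigma)$. Then $P^n/k$ is bounded in terms of $n$ and $\sigma$. Put $\lambda_j=\lambda^{n-j}$, so that $\lambda_j^2=P^{n-j}$.

\medskip
\noindent\emph{Step 1: a serpentine path.} We define lattice paths $\Pi_{n+1},\Pi_n,\dots,\Pi_1$ with unit steps, starting at the origin. The path $\Pi_{n+1}$ has no steps. The path $\Pi_j$ traverses $P$ translated copies of $\Pi_{j+1}$, alternately forwards and backwards. Between consecutive copies it takes $\lambda_j$ steps in the direction $e_j$. The number of steps is $T_j=PT_{j+1}+(P-1)\lambda_j$. By induction,
\[
T_{j+1}\le(n-j)\lambda_j^2,\qquad T:=T_1\ge P^n-1\ge k .
\]

We claim that a subpath of $\Pi_j$ whose ends are at distance $\rho$ in the maximum norm has at most $(3n+1-j)\rho^2$ steps. This is trivial for $j=n+1$. For $j\le n$, the coordinate $x_j$ is nondecreasing along $\Pi_j$. So the subpath has $D\le\rho$ steps in the direction $e_j$, and it meets at most $D/\lambda_j+1$ copies of $\Pi_{j+1}$.
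\begin{itemize}
\item If $D\ge\lambda_j$, it has at most $D+2(D/\lambda_j)n\lambda_j^2\le(2n+1)\rho^2$ steps.
\item If $D<\lambda_j$, it meets at most one copy. The ends of its part in that copy are at distance at most $\rho$. By induction, it has at most $\rho+(3n-j)\rho^2$ steps.
\end{itemize}
Since $\rho$ is an integer, the claim follows. Thus the vertices $z^0,\dots,z^T$ of $\Pi_1$ satisfy
\begin{equation}\label{eq:snake}
|a-b|\le3n\|z^a-z^b\|^2 .
\end{equation}

\noindent\emph{Step 2: the iterates.} Let the $q$-th step of $\Pi_1$ be parallel to $e_{j(q)}$. Define $x^0=0$ and $x^{q+1}=x^q+s^q$, where
\[
s^q=z^{q+1}-z^q+\frac{\lambda_{j(q)}}{\lambda_1}\,e_1\qquad(0\le q<T).
\]
Then $1\le\|s^q\|\le2$. The first coordinate is nondecreasing along $\Pi_1$, so $\|x^a-x^b\|\ge\|z^a-z^b\|$.

The path has at most $P^j\lambda_j$ steps parallel to $e_j$. The total drift added to the first coordinate is therefore at most $\sum_jP^j\lambda_j^2/\lambda_1=nP\lambda_1$. Hence all $x^q$ lie in the box
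\[
\mathcal D=\prod_{j=1}^n[0,(n+1)P\lambda_j].
\]

\noindent\emph{Step 3: the objectives.} Put $u(x^q)=-\sum_{l<q}\|s^l\|^2$ and $G(x^q)=-s^q$, with $s^T=0$. The points $x^q$ are at mutual distance at least $1$. By \eqref{eq:snake}, Theorem~\ref{thm:whitney} applies with $K=12n+2$. Denote the extension again by $u$, and set
\[
f_2=[u,u],\qquad f_1(x)=\big[c_1(x)-\tfrac12\|x\|^2,\ c_1(x)+\tfrac12\|x\|^2\big],\qquad c_1(x)=-(2n+6)P\lambda_1x_1 .
\]
For $q<T$ and $j=j(q)$ we have $s^q_1\ge\lambda_j/\lambda_1$ and $|x^q|^\top|s^q|\le2(n+1)P\lambda_j$. Therefore
\[
\overline h_1(x^q;s^q)\le-4P\lambda_j\le-4P\le-\|s^q\|^2=\overline h_2(x^q;s^q).
\]
It follows that $\phi(x^q;s^q)=-\frac12\|s^q\|^2$. On the other hand, every $d$ satisfies
\[
\phi(x^q;d)\ge-(s^q)^\top d+\tfrac12\|d\|^2\ge-\tfrac12\|s^q\|^2 .
\]
Hence $\alpha(x^q)=s^q$.

It remains to check that the unit step is accepted. For $f_2$, both \eqref{eq:armijo} and \eqref{eq:test} follow from $u(x^{q+1})-u(x^q)=-\|s^q\|^2$. For $f_1$, \eqref{eq:test} holds because $c_1$ is linear. Each endpoint of $f_1$ changes by at most $\overline h_1+\frac12\|s^q\|^2\le\overline h_1+2$. This is at most $\sigma\overline h_1$, since $(1-\sigma)|\overline h_1|\ge4$.

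Thus the algorithm generates $x^0,\dots,x^T$, and $\|d^q\|\ge1$ for $q<k$. All its iterates lie in $\mathcal D$, so
\[
0<\Delta_1\le(2n+6)(n+1)P^2\lambda_1^2=(2n+6)(n+1)P^{n+1}.
\]
Since $P^n/k$ is bounded, the theorem follows.
\end{proof}

\noindent Replacing $F$ by $x\mapsto\theta^2\odot F(x/\theta)$ multiplies the iterates by $\theta$ and leaves $L$ and $\mu$ unchanged. So one may normalize $\Delta_1=1$ in Theorem~\ref{thm:sharp}.

\section{Application}\label{sec:app}

We apply the results to an extension of the portfolio model of \cite[Section~6]{JS} with $n$ assets and nonconvex terms. Let $\mathcal D=\{x\ge0:\sum_jx_j=1\}$, with indicator function $\iota$. Let $\mathcal R_j\in\IR$ be the expected returns, let the intervals $\mathcal C_j\subset[0,\infty)$ be the transaction cost rates, and let $\bar x$ be the current portfolio. Let $\underline\Sigma$ and $\overline\Sigma$ be lower and upper covariance matrices with $\overline\Sigma-\underline\Sigma$ positive definite.

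Let $q_1$ and $q_2$ be arbitrary real functions with Lipschitz gradients. They may represent, for example, a smooth concave trading cost and a skewness term on $\mathcal D$. Define
\begin{align*}
f_1(x)&=[q_1(x),q_1(x)]\oplus\bigoplus_j(-x_j)\odot\mathcal R_j,
&g_1(x)&=[\iota(x),\iota(x)]\oplus\bigoplus_j|x_j-\bar x_j|\odot\mathcal C_j,\\
f_2(x)&=\big[x^\top\underline\Sigma x+q_2(x),\ x^\top\overline\Sigma x+q_2(x)\big],
&g_2(x)&=[\iota(x),\iota(x)].
\end{align*}
Here $r_{1j}\equiv\rad\mathcal R_j$, and $f_2$ is regular by Proposition~\ref{prop:reg}(i). Both $\Delta_1$ and $\Delta_2$ are finite because $\mathcal D$ is compact. By Theorem~\ref{thm:mixed}, with the two objectives interchanged, Algorithm~\ref{alg} converges from every feasible start to a single Pareto critical portfolio. This portfolio may have zero holdings. Proposition~\ref{prop:reg}(iii) and Theorems~\ref{thm:length} and~\ref{thm:mixed} give the rates in Table~\ref{tab}.

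\begin{table}[H]
\centering
\begin{tabular}{ll}
\toprule
Expected returns & Bound on $\min_{j<k}\|d^j\|$\\
\midrule
all uncertain ($\rad\mathcal R_j>0$ for all $j$) & $o(1/k)$, with finite length\\
all exact ($\rad\mathcal R_j=0$ for all $j$) & $O\big(k^{-1/2-1/(2n)}(\log k)^{1/2}\big)$\\
some uncertain and some exact & $O\big(k^{-1/2-1/(4n)}(\log k)^{1/4}\big)$\\
\bottomrule
\end{tabular}
\caption{Guaranteed rates for the portfolio problem.}\label{tab}
\end{table}

\noindent The two-asset data of~\cite{JS} belong to the first row. For them $\rad\mathcal R_1=\rad\mathcal R_2=\frac12$ and $\overline\Sigma-\underline\Sigma=\left(\begin{smallmatrix}1&0.2\\0.2&1.5\end{smallmatrix}\right)$.

\section{Conclusion}\label{sec:end}

For nonconvex composite problems, the worst-case behaviour of the interval proximal gradient method depends on the widths of the smooth parts. The exponent of its rate is $\frac12$ when all of them are crisp, $\frac12+\frac1{2n}$ when regular and crisp parts occur together, and $1$ when all are regular. In the last two cases the whole sequence converges, and in the last case it has finite length.

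\medskip
\noindent Three questions remain open. The bounds of Theorems~\ref{thm:mixed} and~\ref{thm:sharp} differ by a factor $\sqrt{\log k}$. We do not know the optimal exponent when the remaining widths are arbitrary; it lies between $\frac12+\frac1{4n}$ and $\frac12+\frac1{2n}$. Finally, our constants grow quickly with $n$, and we have not determined their true size.

\end{document}
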